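# The Cliptron: Kernel-Based Classification with Truncated Losses on a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Mistake bounds for kernel-based online learning on a budget charge the competing hypothesis a convex loss, so the price of one outlier grows with the competitor's norm. We show that the loss can be truncated at a level independent of the budget, with little or no change to the best possible coefficient. Our algorithm is deterministic and stores at most $B$ examples. Suppose that $K(x,x)\le1$ and that the competitor has norm at most $u\sqrt{B+1}$, where $0<u<1$. For any $0<\delta\le\min\{u,1/2\}$, the hinge-loss truncated at $O(\delta^{-2})$ enters our bound with coefficient $\frac{1+\delta}{1-\delta}\cdot\frac1{1-u}$. No deterministic algorithm that accesses instances through kernel values with its stored examples can improve on $1/(1-u)$. For the truncated squared hinge, logistic and exponential losses, our coefficient is exactly optimal in this model. The predictions are nonlinear in the kernel values, which we show to be necessary for the two hinge losses. We do not know how to compute them efficiently.

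## 1 Introduction

The kernel Perceptron [15] keeps every example that it misclassifies, and on noisy data this *active set* grows without limit. Crammer, Kandola and Singer [4] proposed capping its size by a *budget* $B$. The first mistake bound under such a cap was given by Dekel, Shalev-Shwartz and Singer [5], whose Forgetron competes with hypotheses of norm at most $\frac14\sqrt{(B+1)/\log(B+1)}$. They also showed that norm $\sqrt{B+1}$ is out of reach. Cavallanti, Cesa-Bianchi and Gentile [3] approached this limit in expectation by removing examples at random. The deterministic Ahpatron of Liao et al. [10] handles norms $U\le\sqrt B/4$, with a hinge-loss coefficient of at most $1+12U/\sqrt B$.

All of these bounds use the hinge-loss. A competitor of norm $U$ may suffer a hinge-loss of $1+U$ on one example, so a fraction of about $1/U$ of outliers can make the bounds vacuous. The natural remedy is to truncate the loss, as Wang and Vucetic [16] did in designing budgeted Passive-Aggressive algorithms. Without a budget, bounds for the zero-one loss follow from the Littlestone dimension [1, 7]. Those bounds lose constant or logarithmic factors in the complexity term. On a budget, such factors shrink the range of admissible norms and inflate the coefficient of the loss.

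In this paper we present the *Cliptron*, which avoids this cost. For kernels with $K(x,x)\le1$ and competitors of norm at most $u\sqrt{B+1}$, with any fixed $u<1$, its coefficient for the truncated hinge-loss comes arbitrarily close to the optimum. For convex losses with negative slope and positive curvature at $u$, the coefficient equals the optimum. The truncation level does not depend on $B$, the dimension or the number of rounds. Optimality refers to deterministic algorithms with kernel access to the data, as defined in Sec. 2. Our bounds concern mistakes and stored examples, and not running time.

For *untruncated* convex losses, these coefficients follow from restarting the Perceptron, and we do not count that observation as a contribution. Our contribution is to show that the Perceptron's basic inequality keeps its exact constants when the margins are slightly penalized and then clipped.

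Sec. 2 defines the problem and gives the lower bounds. Sec. 3 describes an algorithmic framework and a sufficient condition for our bounds. Sec. 4 constructs an algorithm that meets this condition and proves the main theorem. Sec. 5 discusses what remains open.

## 2 Problem Setting

On round $t=1,\dots,T$, the algorithm receives $x_t\in\mathcal X$, predicts a label, and is told $y_t\in\{-1,+1\}$. We write $M$ for its number of mistakes. Throughout, $K$ is a Mercer kernel with $K(x,x)\le1$, and $\mathcal H_K$ is its reproducing kernel Hilbert space. The *margin* of $g\in\mathcal H_K$ on round $t$ is $y_tg(x_t)=\langle g,z_t\rangle$, where $z_t=y_tK(x_t,\cdot)$. Its hinge-loss is $\ell_t=\max\{0,1-y_tg(x_t)\}$.

A *budget-$B$ algorithm* is deterministic and retains at most $B$ past examples between rounds. It observes $x_t$ only through $K(x_t,x_t)$ and the kernel values between $x_t$ and the retained examples. Our lower bounds allow it any additional memory. Our algorithms keep nothing between rounds except the retained examples.

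The result that we improve is the following.

**Theorem 1** ([5]). *Let $B\ge83$ and $\|g\|\le\frac14\sqrt{(B+1)/\log(B+1)}$. On every sequence of examples, the Forgetron satisfies $M\le2\|g\|^2+4\sum_t\ell_t$.*

Let $\varphi\ge0$ be a function of the margin. We say that an algorithm attains the *coefficient* $C$ for $\varphi$ at norm $U$ if
$$M\le C\sum_t\varphi(y_tg(x_t))+o(T)$$
uniformly over kernels, sequences and competitors with $\|g\|\le U$. The first two parts of the next proposition adapt the counterexample of [5]. The third explains why we cannot predict with a kernel expansion.

**Proposition 1.** *Let $U=u\sqrt{B+1}$, and suppose that a budget-$B$ algorithm attains the coefficient $C$ for $\varphi$ at norm $U$.*

1. *We have $C\varphi(u)\ge1$.*
2. *If $\varphi(1)=0$, $\varphi\le\lambda$, $u<1$ and $U^2$ is an integer, then $C\ge1/(\lambda(1-u^2))$.*
3. *Suppose that $\varphi(1)=0$, $\varphi\le\lambda$ and $U\ge1$. If the algorithm predicts $\operatorname{sign}f_t(x_t)$, with $f_t\in\mathcal H_K$ chosen before $x_t$ is seen and a fixed label for ties, then $C\ge\lfloor U\rfloor/\lambda$.*

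*Proof.* Use the linear kernel on $\mathbb R^{B+1}$. On each round there is a basis vector $e_j$ such that neither $e_j$ nor $-e_j$ is stored. These two instances give the same kernel values and hence the same prediction $\hat y$. Present the example $(-\hat ye_j,-\hat y)$. Then $M=T$, while $g=u\sum_je_j$ has margin $u$ on every round. This proves part 1.

For part 2, let $g$ be the sum of the $U^2$ most frequently used basis vectors. It has margin $1$ on at least $u^2T$ rounds.

For part 3, use the linear kernel on $\mathbb R^k$, where $k=\lfloor U\rfloor$. Let $i$ index a coordinate of $f_t$ of largest absolute value, and let $\varsigma\in\{-1,+1\}$ be its sign. The vector
$$z=\frac1U\Big(\sum_{j\ne i}e_j-(k-1)\varsigma e_i\Big)$$
satisfies $\|z\|\le1$ and $\langle f_t,z\rangle\le0$. One of $(z,+1)$ and $(-z,-1)$ is therefore misclassified, and we present it. The competitor $Ue_j$ has margin $1$ unless $j=i$, and some $j$ plays the role of $i$ on at most $T/k$ rounds. ∎

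Part 1 sets our target. For the hinge-loss it is $1/(1-u)$, and for the squared hinge-loss it is $1/(1-u)^2$. These lower bounds hold even without truncation.

## 3 A Learner with "Lookahead" and "Flushing" Steps

Let $\sigma=(z_1,\dots,z_k)$ denote a list of at most $B+1$ vectors of norm at most $1$. A *potential* is a real function $V(\sigma)$ that depends only on the Gram matrix of $\sigma$ and satisfies
$$V(\emptyset)\le0,\qquad \min\{V(\sigma,x),V(\sigma,-x)\}\le V(\sigma)\quad\text{for }|\sigma|\le B,\ \|x\|\le1. \tag{1}$$

Every potential defines a budget-$B$ algorithm, in which $\sigma$ lists the active examples. The *lookahead* step predicts a label $y$ that maximizes $V(\sigma,yK(x_t,\cdot))$. After a mistake, the example is stored if there is room. Otherwise a *flushing* step empties the active set, as in the flush-when-full rule for paging [8].

The flushes divide the rounds into *epochs*. A complete epoch contains $B+1$ mistakes, the last of which is never stored. Only the final epoch may be incomplete.

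**Lemma 1.** *If $\sigma$ lists the vectors $z_t$ of all the mistakes in an epoch, then $V(\sigma)\le0$.*

*Proof.* The list starts empty. On a mistake the true label attains the minimum in (1), so appending $z_t$ does not increase $V$. ∎

A simple potential already strengthens Theorem 1. It combines Weighted Majority [12] with the Gaussian shift used in PAC-Bayesian margin bounds [9].

**Proposition 2.** *There is a budget-$B$ algorithm with $M\le2\|g\|^2+4\sum_t\min\{\ell_t,2\}$ whenever $\|g\|^2\le(B+1)/8$.*

*Proof.* Extend each $z_i$ to a unit vector $\bar z_i$ using a new orthogonal coordinate. Let $w$ be a standard Gaussian vector in the resulting finite-dimensional space, and put
$$V(\sigma)=\ln\mathbb E\prod_i\big(1+\tfrac23\operatorname{sign}\langle w,\bar z_i\rangle\big).$$
The average of $e^{V(\sigma,x)}$ and $e^{V(\sigma,-x)}$ is $e^{V(\sigma)}$, so (1) holds.

Shift the mean of $w$ to the projection of $g$ on the span of $\sigma$. A change of measure and Jensen's inequality give
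$$V(\sigma)\ge\sum_ir(\langle g,z_i\rangle)-\tfrac12\|g\|^2,\qquad r(s)=\ln\tfrac53-\Phi(-s)\ln5,$$
where $\Phi$ is the standard normal distribution function. We have $r(1)>1/4$, $0<r'<3/4$ and $r>-5/4$. Hence $r(\langle g,z_t\rangle)\ge\frac14-\frac34\min\{\ell_t,2\}$.

By Lemma 1, an epoch with $k$ mistakes satisfies $k\le2\|g\|^2+3\sum\min\{\ell_t,2\}$. In a complete epoch $2\|g\|^2\le k/4$, so $k\le4\sum\min\{\ell_t,2\}$. Summing over the epochs proves the claim. ∎

To reach the optimal coefficients we need a tighter inequality. After $k$ mistakes the Perceptron has $\|\sum_iz_i\|^2\le k$, and so $\sum_i\langle g,z_i\rangle\le(\|g\|^2+k)/2$ for every $g$. We seek the same inequality for a bounded function of the margin.

Fix $\delta\in(0,1/2]$ and define
$$\tau=\frac{10^4}{\delta^2},\qquad q(w)=\min\{w^2,|w|\},\qquad
\rho(s)=\max\Big\{-\tau,\ \min\Big\{\frac1\delta,\ s-\delta q(s-1)\Big\}\Big\}.$$
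The function $\rho$ agrees with the identity to first order at $s=1$. We say that $(z_1,\dots,z_k)$ satisfies the *clipped Perceptron inequality* if
$$\sum_{i=1}^k\rho(\langle g,z_i\rangle)\le\frac{\|g\|^2+k}2\qquad\text{for every }g. \tag{2}$$

**Lemma 2.** *Assume that the mistakes of every epoch satisfy (2). Let $\psi:\mathbb R\to[0,\infty)$ and $u,c,\kappa>0$ satisfy*
$$c\le\kappa\Big(\frac1\delta-1\Big)\qquad\text{and}\qquad\psi(u+uw)\ge c-\kappa w+\kappa\delta q(w)\quad\text{for all }w\in\mathbb R. \tag{3}$$
*Then, for every $\lambda\ge c+\kappa(1+\tau)$ and every $g$ with $\|g\|\le u\sqrt{B+1}$,*
$$M\le\frac{\kappa}{2c+\kappa}\cdot\frac{\|g\|^2}{u^2}+\frac1c\sum_{t=1}^T\min\{\psi(y_tg(x_t)),\lambda\}.$$

*Proof.* With $w=s-1$ we have
$$1-\rho(s)=\min\big\{1+\tau,\ \max\{1-1/\delta,\ -w+\delta q(w)\}\big\}.$$
The assumptions therefore give $\min\{\psi(us),\lambda\}\ge c+\kappa(1-\rho(s))$ for all $s$.

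Consider an epoch with $k$ mistakes, and let $L$ be the total truncated loss of $g$ on them. Applying (2) to $g/u$ yields
$$L\ge ck+\frac\kappa2\Big(k-\frac{\|g\|^2}{u^2}\Big).$$
In a complete epoch the bracket is nonnegative, so $k\le L/c$. In the final epoch, rearranging gives $k\le L/c+\frac\kappa{2c+\kappa}\|g\|^2/u^2$. We sum over the epochs and use that the losses on all other rounds are nonnegative. ∎

It remains to find a potential that enforces (2).

## 4 The Cliptron Algorithm

We measure the violation of (2) by
$$G(\sigma)=\sup_g\Big[\sum_{z\in\sigma}\big(2\rho(\langle g,z\rangle)-1\big)-\|g\|^2\Big].$$
Since $\rho$ is bounded and continuous, the supremum is attained in the span of $\sigma$. It depends only on the Gram matrix, so we may regard $\sigma$ as a list in the sequence space $\ell^2$.

A *tree* is a finite binary tree in which every internal node carries a vector of $\ell^2$ of norm at most $1$ and has two outgoing edges, marked $+1$ and $-1$. A branch that visits $x_1,x_2,\dots$ along edges $\epsilon_1,\epsilon_2,\dots$ produces the list $(\epsilon_1x_1,\epsilon_2x_2,\dots)$. The tree consisting of a single leaf produces the empty list. Define
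$$V(\sigma)=\sup_{\text{trees of depth}\ \le B+1-|\sigma|}\ \ \min_{\text{lists }\sigma'\text{ produced by the tree}}G(\sigma,\sigma'). \tag{4}$$
Predicting by the value of the remaining game is the principle behind the Standard Optimal Algorithm [11] and the relaxation method [14]. The resulting algorithm is shown in Fig. 1.

```
INPUT: Mercer kernel K ; budget B ≥ 1 ; parameter δ ∈ (0, 1/2]
INITIALIZE: σ = empty list
For t = 1, 2, ...
    receive x_t
    compute K(x_t, x_t), and K(x_i, x_t) for every active example i
    (1) predict +1 if V(σ, K(x_t,·)) ≥ V(σ, −K(x_t,·)), and −1 otherwise
    receive y_t
    If the prediction was wrong
        If |σ| < B
            (2) store (x_t, y_t) and append y_t K(x_t,·) to σ
        Else
            (3) discard all active examples and empty σ
```

*Figure 1: The Cliptron algorithm, with $V$ defined by Eq. (4).*

Two finite lists with the same Gram matrix differ by an orthogonal transformation of $\ell^2$, so $V$ depends only on the Gram matrix. Joining two trees under a root labeled $x$ proves the second condition in (1). The single-leaf tree shows that $G\le V$. Thus, once we know that $V(\emptyset)\le0$, Lemma 1 gives (2) in every epoch. Since a minimum is at most an average, the following lemma suffices.

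**Lemma 3.** *Fix a tree and assign a vector to each leaf. Follow a branch using independent uniform signs $\epsilon_t$. Let $x_t$ be the vectors visited and let $g$ be the vector at the leaf reached. Then*
$$\mathbb E\sum_t\big(2\rho(\epsilon_t\langle g,x_t\rangle)-1\big)\le\mathbb E\|g\|^2 .$$

The difficulty is that clipping forgives rare, very negative margins. We control them by revealing hints about the branch that keep the conditional covariance of $g$ bounded. The hints come from the next lemma, a variant of Eldan's entropy-efficient decomposition [6]. We write $\operatorname{Var}(g)=\mathbb E\|g-\mathbb Eg\|^2$, and $\operatorname{Ent}$ for Shannon entropy in nats.

**Lemma 4.** *Let $g$ be a vector-valued function on a finite set and let $\Lambda>0$. Every distribution $\pi$ on this set is a finite mixture $\sum_iw_i\pi_i$ such that $\operatorname{Cov}_{\pi_i}(g)\preceq\Lambda^2I$ for all $i$, and*
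$$\operatorname{Var}_\pi(g)-\sum_iw_i\operatorname{Var}_{\pi_i}(g)\ge2\Lambda^2\Big(\operatorname{Ent}(\pi)-\sum_iw_i\operatorname{Ent}(\pi_i)\Big).$$

*Proof.* The function $F(\pi)=\operatorname{Var}_\pi(g)-2\Lambda^2\operatorname{Ent}(\pi)$ is continuous on a simplex, so the convex hull of its graph is compact. Hence some finite decomposition of $\pi$ with positive weights minimizes $\sum_iw_iF(\pi_i)$. Comparison with the trivial decomposition gives the displayed inequality.

Fix $i$ and a unit vector $v$. Taking expectations under $\pi_i$, let $X=\langle g-\mathbb Eg,v\rangle$ and $\gamma=\mathbb EX^2$. For small $\alpha$, split $\pi_i$ evenly into $(1+\alpha X)\pi_i$ and $(1-\alpha X)\pi_i$. The average variance decreases by
$$\alpha^2\|\mathbb E[X(g-\mathbb Eg)]\|^2\ge\alpha^2\gamma^2 .$$
The average entropy decreases by $\alpha^2\gamma/2+O(\alpha^4)$. Minimality forces $\gamma^2\le\Lambda^2\gamma$, so $\gamma\le\Lambda^2$. ∎

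We now set up the proof of Lemma 3. Put $\Lambda=20/\delta$, so that $\tau=25\Lambda^2$. All the vectors involved lie in a finite-dimensional space. Let $m$ be the depth of the tree and let $\epsilon$ be uniform on $\{-1,+1\}^m$. A step $t\le m$ is *played* if the branch has not yet reached a leaf. On the other steps we set $x_t=0$. Write $s_t=\epsilon_t\langle g,x_t\rangle$.

**The hints.** We construct finite $\sigma$-fields
$$\mathcal G_0\subseteq\mathcal F_1\subseteq\mathcal G_1\subseteq\dots\subseteq\mathcal F_m\subseteq\mathcal G_m,$$
starting from the trivial $\mathcal G_0$. Apply Lemma 4 to the conditional law $\pi$ of $\epsilon$ given $\mathcal G_{t-1}$. Draw a hint that equals $i$ with probability $w_i\pi_i(\epsilon)/\pi(\epsilon)$, so that the conditional law of $\epsilon$ becomes $\pi_i$. Adding the hint to $\mathcal G_{t-1}$ gives $\mathcal F_t$, and then adding $\epsilon_t$ gives $\mathcal G_t$. By construction,
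$$\operatorname{Cov}(g\mid\mathcal F_t)\preceq\Lambda^2I. \tag{5}$$

Define
$$p_t=\mathbb E[g|\mathcal F_t]-\mathbb E[g|\mathcal G_{t-1}],\qquad d_t=\mathbb E[g|\mathcal G_t]-\mathbb E[g|\mathcal F_t],$$
$$b_t=\mathbb E[\epsilon_t|\mathcal F_t],\qquad \mu_t=\mathbb E[\langle g,x_t\rangle|\mathcal F_t].$$
The vectors $p_t$ and $d_t$ are orthogonal martingale differences, and together they sum to $g-\mathbb Eg$.

The hints bias the signs, but the total bias is limited. Revealing $\epsilon_t$ lowers the conditional entropy of $\epsilon$ by at most $\ln2-\frac12\mathbb Eb_t^2$ on average. Altogether this entropy falls from $m\ln2$ to $0$. The hints must therefore remove at least $\frac12\sum_t\mathbb Eb_t^2$ of it. The $t$-th hint lowers the expected conditional variance of $g$ by $\mathbb E\|p_t\|^2$, so Lemma 4 gives
$$\beta:=\sum_t\mathbb Eb_t^2\le\frac1{\Lambda^2}\sum_t\mathbb E\|p_t\|^2. \tag{6}$$

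**Regular steps.** Call step $t$ *regular* if it is played, $|b_t|\le1/2$ and $|\mu_t|\le4\Lambda$. Let $a_t$ be the indicator of this $\mathcal F_t$-measurable event. On a regular step, each value of $\epsilon_t$ has conditional probability at least $1/4$. Thus (5) implies that
$$a_t|\langle d_t,v\rangle|\le2\Lambda\qquad\text{for every }\mathcal F_t\text{-measurable }v\text{ with }\|v\|\le1. \tag{7}$$

Put
$$v_t=a_tx_t,\qquad \xi_t=(\epsilon_t-b_t)v_t,\qquad e_t=a_t(1-s_t).$$
Let $h$ be the Huber function that equals $w^2$ for $|w|\le7\Lambda$ and $14\Lambda|w|-49\Lambda^2$ elsewhere. It is even and convex, and $0\le h\le14\Lambda q$. Finally, define
$$S=\sum_t\mathbb E\big[\|p_t\|^2+\|d_t-\xi_t\|^2\big],\qquad W=\sum_t\mathbb Eh(e_t),\qquad Q=\sum_t\mathbb Ee_t^2 .$$
Here $S$ plays the role of the slack in the ordinary Perceptron inequality. The next lemma bounds the second moments of the deviations $e_t$ by this slack and by a function of the deviations that grows only linearly.

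**Lemma 5.** $Q\le6\Lambda^2S+6W$.

*Proof.* For each $j$,
$$e_j=\mathbb E[e_j|\mathcal G_j]-\epsilon_j\sum_{t>j}\langle p_t+d_t,v_j\rangle .$$
By orthogonality, $Q=Q_0+Q_1+Q_2$, where
$$Q_0=\sum_j\mathbb E\big(\mathbb E[e_j|\mathcal G_j]\big)^2,\qquad Q_1=\sum_{j<t}\mathbb E\,a_t\langle d_t,v_j\rangle^2,$$
$$Q_2=\sum_{j<t}\mathbb E\big[\langle p_t,v_j\rangle^2+(1-a_t)\langle d_t,v_j\rangle^2\big].$$

*The term $Q_0$.* We have $\mathbb E[e_j|\mathcal G_j]=a_j(1-\epsilon_j\mu_j-\epsilon_j\langle d_j,x_j\rangle)$. By (7), its absolute value is at most $1+6\Lambda\le7\Lambda$. In this range $h$ is the square, so Jensen's inequality gives $Q_0\le W$.

*The term $Q_1$.* We use a stopping argument in the manner of [2]. Fix $j$. For $t>j$, let $X_t=\mathbb E[e_j|\mathcal F_t]$ and $X_t'=\mathbb E[e_j|\mathcal G_t]$, so that $(X_t'-X_t)^2=\langle d_t,v_j\rangle^2$. Let $\theta$ be the first $t>j$ with $|X_t|>\Lambda$, or $\infty$ if there is none.

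On the $\mathcal F_t$-measurable event $\{t<\theta,\ a_t=1\}$, both $X_t$ and $X_t'$ lie in $[-3\Lambda,3\Lambda]$, by (7). On this event,
$$\mathbb E[h(X_t')-h(X_t)\mid\mathcal F_t]=\mathbb E[\langle d_t,v_j\rangle^2\mid\mathcal F_t].$$
By convexity, every other increment of $h$ along the martingale $X_{j+1},X_{j+1}',\dots,X_m'=e_j$ has nonnegative conditional mean. The steps $t<\theta$ therefore contribute at most $\mathbb Eh(e_j)$ to $Q_1$.

For the remaining steps, apply (5) at time $k$ on each event $\{\theta=k\}$. Their contribution is at most
$$\Lambda^2\Pr(\theta\le m)\le\mathbb E\big[h(X_\theta)\mathbf 1_{\{\theta\le m\}}\big]\le\mathbb Eh(e_j).$$
Summing over $j$ gives $Q_1\le2W$.

*The term $Q_2$.* Define
$$A_t=\sum_{j\le t}v_jv_j^\top,\qquad Z_t=(I+A_t/\Lambda^2)^{-1},\qquad v_j'=Z_{j-1}v_j,\qquad v_j''=v_j-v_j'.$$
The Sherman–Morrison formula gives
$$Z_{j-1}-Z_j=\frac{v_j'v_j'^\top}{\Lambda^2+v_j^\top Z_{j-1}v_j}.$$
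Telescoping, we obtain $\sum_jv_j'v_j'^\top\preceq(\Lambda^2+1)I$ on every outcome.

Write $S=S_0+S_1$, where
$$S_0=\sum_t\mathbb E\big[\|p_t\|^2+(1-a_t)\|d_t\|^2\big],\qquad S_1=\sum_t\mathbb E\,a_t\|d_t-\xi_t\|^2 .$$
In each term of $Q_2$, use $\langle r,v_j\rangle^2\le2\langle r,v_j'\rangle^2+2\langle r,v_j''\rangle^2$. The telescoping bound handles the parts with $v_j'$. The vector $v_j''$ is $\mathcal F_j$-measurable, so (5) at time $j$ handles the parts with $v_j''$. This gives
$$Q_2\le2(\Lambda^2+1)S_0+2\Lambda^2\sum_j\mathbb E\|v_j''\|^2. \tag{8}$$

To bound the last sum, note that $(I-Z_{t-1})\xi_t=(\epsilon_t-b_t)v_t''$, and that $1-b_t^2\ge3/4$ on regular steps. Also $0\preceq I-Z_{t-1}\preceq I$. Moreover $(I-Z_{t-1})^2\preceq A_{t-1}/(4\Lambda^2)$, because $\alpha^2/(\Lambda^2+\alpha)^2\le\alpha/(4\Lambda^2)$ for all $\alpha\ge0$. Writing $\xi_t=a_t(\xi_t-d_t)+a_td_t$, we get
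$$\frac34\sum_t\mathbb E\|v_t''\|^2\le2S_1+\frac1{2\Lambda^2}\sum_t\mathbb E\,a_td_t^\top A_{t-1}d_t=2S_1+\frac{Q_1}{2\Lambda^2}.$$
Substitution in (8) gives $Q_2\le6\Lambda^2S+\frac43Q_1$. Altogether, $Q\le6\Lambda^2S+\frac{17}3W$. ∎

*Proof of Lemma 3.* Let $\nu_t=\mathbb E[\epsilon_te_t|\mathcal F_t]=a_t(b_t-\mu_t)$, and put
$$N=\sum_t\mathbb E\,a_t(1-b_t^2),\qquad D=\sum_t\mathbb Ee_t,\qquad\Gamma=\sum_t\mathbb E\,b_t\nu_t .$$

We first bound $\mathbb E\|g\|^2$ from below. The vector $\xi_t$ is $\mathcal G_t$-measurable and has mean zero given $\mathcal F_t$. Hence
$$\mathbb E\langle d_t,\xi_t\rangle=\mathbb E\langle g,\xi_t\rangle=\mathbb E\big[(1-b_t\epsilon_t)(a_t-e_t)\big].$$
These quantities sum to $N-D+\Gamma$. Also $\sum_t\mathbb E\|\xi_t\|^2\le N$. Expanding the squares in $S$ therefore gives
$$\mathbb E\|g\|^2\ge\sum_t\mathbb E\big[\|p_t\|^2+\|d_t\|^2\big]\ge S+N-2D+2\Gamma. \tag{9}$$

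Next we bound the left-hand side of the lemma, which we denote by $R$. We claim that on a played step that is not regular,
$$\mathbb E[\rho(s_t)|\mathcal F_t]\le4b_t^2/\delta .$$
If $|b_t|>1/2$, this follows from $\rho\le1/\delta$. Otherwise $|\mu_t|>4\Lambda$. Conditionally on $\mathcal F_t$, the sign $\epsilon_t$ is opposite to that of $\mu_t$ with probability at least $(1-|b_t|)/2$. By (5) and Chebyshev's inequality, $|\langle g,x_t\rangle-\mu_t|\ge2\Lambda$ with probability at most $1/4$. So with probability at least $1/4-|b_t|/2$ we have $s_t\le-2\Lambda$, and then $\rho(s_t)\le-7/\delta$. It follows that
$$\mathbb E[\rho(s_t)|\mathcal F_t]\le\frac1\delta-\frac8\delta\Big(\frac14-\frac{|b_t|}2\Big)=\frac{4|b_t|-1}\delta\le\frac{4b_t^2}\delta,$$
as claimed.

On regular steps we use the pointwise bound
$$\rho(1-e)\le1-e-\delta q(e)+e^2/\tau .$$
To verify it, we only need its right-hand side to be at least $-\tau$. This holds because $e+\delta q(e)\le2|e|\le\tau+e^2/\tau$.

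Combining the two kinds of steps, and using $q\ge h/(14\Lambda)$, we obtain
$$R\le N+\frac{8\beta}\delta-2D-\frac{\delta W}{7\Lambda}+\frac{2Q}\tau. \tag{10}$$

Since $|\nu_t|\le7\Lambda$, Jensen's inequality gives $\sum_t\mathbb E\nu_t^2\le W$. By (6), $\beta\le S/\Lambda^2$. Hence
$$2|\Gamma|\le\frac{\Lambda^2\beta}2+\frac2{\Lambda^2}\sum_t\mathbb E\nu_t^2\le\frac S2+\frac{2W}{\Lambda^2}.$$
Now subtract (9) from (10), apply Lemma 5, and substitute $\Lambda=20/\delta$ and $\tau=25\Lambda^2$:
$$R-\mathbb E\|g\|^2\le\Big(\frac\delta{50}+\frac12+\frac{12}{25}-1\Big)S+\Big(2+\frac{12}{25}-\frac{20}7\Big)\frac W{\Lambda^2}\le0.\qquad∎$$

Assigning to each leaf a maximizer in the definition of $G$, Lemma 3 shows that $V(\emptyset)\le0$. Every epoch of the Cliptron thus satisfies (2), and the main theorem follows from Lemma 2.

**Theorem 2.** *Let $(x_1,y_1),\dots,(x_T,y_T)$ be a sequence with $K(x_t,x_t)\le1$, presented to the Cliptron with budget $B\ge1$ and parameter $\delta\in(0,1/2]$. Let $\tau=10^4/\delta^2$. Let $u>0$, and let $g\in\mathcal H_K$ satisfy $\|g\|\le u\sqrt{B+1}$.*

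*(a) (Hinge-loss.) If $\delta\le u<1$, then*
$$M\le\frac{\|g\|^2}u+\frac{1+\delta}{1-\delta}\cdot\frac1{1-u}\sum_{t=1}^T\min\{\ell_t,\ 1+u\tau\}.$$

*(b) (Squared hinge-loss.) If $2\delta\le u<1$, then*
$$M\le\frac{\|g\|^2}u+\frac1{(1-u)^2}\sum_{t=1}^T\min\{\ell_t^2,\ 2(1-u)(1+u\tau)\}.$$

*(c) (Curved losses.) Let $\psi:\mathbb R\to[0,\infty)$ be convex, and twice continuously differentiable near $u$, with $\psi'(u)<0<\psi''(u)$. There is $\delta_0>0$, depending only on $\psi$ and $u$, such that for $\delta\le\delta_0$,*
$$M\le\frac{\|g\|^2}{u^2}+\frac1{\psi(u)}\sum_{t=1}^T\min\big\{\psi(y_tg(x_t)),\ \psi(u)+u|\psi'(u)|(1+\tau)\big\}.$$

*For every $B$, no budget-$B$ algorithm attains a smaller coefficient in (b) or (c), or a coefficient below $1/(1-u)$ in (a).*

*Proof.* In each case we verify (3) and apply Lemma 2.

(a) Take $\psi(s)=(1+\delta)\max\{0,1-s\}$, $c=(1-\delta)(1-u)$ and $\kappa=u$. The first condition in (3) follows from $u\ge\delta$. For the second, put $r=1-u-uw$. Then $uq(w)\le|uw|\le|r|+1-u$, so
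$$c-\kappa w+\kappa\delta q(w)\le r+\delta|r|\le(1+\delta)\max\{0,r\}=\psi(u+uw).$$
We may take $\lambda=(1+\delta)(1+u\tau)$. Since $\delta\le1/2$, we have $2c+\kappa\ge1$, which gives the additive term.

(b) Take $\psi(s)=\max\{0,1-s\}^2$, $c=(1-u)^2$ and $\kappa=2u(1-u)$. The first condition holds because $2u(1/\delta-1)\ge u/\delta\ge2$. For the second, there are two cases. If $uw\le1-u$, then $\psi(u+uw)=c-\kappa w+u^2w^2$, and $\kappa\delta\le u^2$. If $uw>1-u$, then
$$c-\kappa w+\kappa\delta q(w)\le c-\kappa w/2<0 .$$
Finally, $c+\kappa(1+\tau)\le2(1-u)(1+u\tau)$ and $\kappa/(2c+\kappa)=u$.

(c) Take $c=\psi(u)$ and $\kappa=u|\psi'(u)|$, both of which are positive. The function $\Delta(w)=\psi(u+uw)-c+\kappa w$ is convex and vanishes at $0$. There are $\alpha>0$ and $w_0\in(0,1]$ such that $\Delta(w)\ge\alpha w^2$ for $|w|\le w_0$. By convexity, $\Delta(w)\ge\alpha w_0|w|$ for $|w|\ge w_0$. Hence $\Delta\ge\alpha w_0q$, and (3) holds whenever
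$$\delta\le\delta_0:=\min\Big\{\frac12,\ \frac{\alpha w_0}\kappa,\ \frac\kappa{c+\kappa}\Big\}.$$

The optimality claims follow from part 1 of Proposition 1. ∎

## 5 Discussion

To compare with Theorem 1, take $\delta=1/7$ and $u=2/3$ in part (a). For every $B\ge1$ and every $g$ with $\|g\|\le\frac23\sqrt{B+1}$,
$$M\le\tfrac32\|g\|^2+4\sum_t\min\{\ell_t,\ 3.3\cdot10^5\}.$$
This admits a larger class of competitors, has a smaller additive term, and puts an absolute limit on the price of each example. In the range $u\le1/4$, the choice $\delta=u$ gives a coefficient of at most $1+5u$ on the truncated loss. The Ahpatron bound [10] has about $1+12u$ on the full loss, with a smaller additive term. The Cliptron does not take $u$ as input, so a single run satisfies (a) and (b) for all admissible $u$.

Part (c) covers the logistic and exponential losses for every $u>0$. For the squared hinge-loss, the truncation level also has the right order when $1/2\le u<1$. With $\delta=1/4$, part (b) keeps the optimal coefficient at a level of $O(1-u)$. When $u^2(B+1)$ is an integer, part 2 of Proposition 1 shows that every level below $(1-u)/2$ forces a strictly larger coefficient.

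The main limitation is computational. For rational $\delta$, the potential (4) is a semialgebraic function of a Gram matrix of order at most $B+1$. For rational kernel values, each prediction can therefore be computed by quantifier elimination [13], but we have no polynomial-time method and report no experiments. The constant $10^4$ is also large, so the truncation in part (a) takes effect only for very large budgets. Proposition 2 gives small constants over a narrower range of norms.

Finally, our coefficient for the hinge-loss exceeds the lower bound by the factor $(1+\delta)/(1-\delta)$. Whether the coefficient $1/(1-u)$ can be attained exactly, at a truncation level independent of $B$, remains open.
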